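# On Composite Diffusion for Multi-Agent Partial Observability: A Short Convergence Proof and Its Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In composite diffusion, the agents of a decentralized POMDP estimate the global state by taking turns to denoise one shared vector. Wang, Dong, Jiang, Parkes and Tambe showed that, under collective observability, an accepted run approaches the convex hull of the agents' fixed points near the true state. Its limiting error is then at most the largest individual deviation. We give a short, self-contained proof. A triangle inequality identifies the state, and convexity shows that denoising reduces the distance to the hull. The argument needs no expansion of the iterates, no uniform contraction rate and no cyclic order of agents. It uses three hypotheses that occur in the original proof but not in the printed statement. We show that the statement is false if any one of them is dropped.

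## 1 Introduction

An agent in a decentralized POMDP (Dec-POMDP) [6] can usually narrow the global state down only to a set of candidates. A denoiser conditioned on the agent's history can store these candidates as attracting fixed points. If the denoisers were exact, the team could intersect its fixed point sets. Learned denoisers place the same state at slightly different points, so this intersection may be empty.

Wang et al. [9] introduced *composite diffusion* to overcome this difficulty. The agents apply their denoisers in turn, and a final check discards runs on which they disagree. The main guarantee is Theorem 7 of [9], "Composite Diffusion Approaches True State." Its proof [9, Appx. A.7] splits into cases according to the initial point. It unrolls the iteration over the agents within a round, verifies a telescoping identity for the weights, unrolls again over rounds, and passes to an infinite product.

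Our first contribution is a proof that replaces these computations with one inequality for one scalar, the distance to the convex hull (Theorem 1). The same inequality covers partial teams and non-collectively observable problems (Corollary 1.1). Our second contribution concerns the hypotheses. We use only assumptions on which the original proof relies, and we prove that none can be removed (Theorem 2).

**Related Works.** Xu et al. [10] and Yang et al. [11] also infer global states with diffusion models. The error bounds in [11] concern a different, latent-variable sampler. We know of no earlier proof of the composite diffusion theorem other than the one in [9]. The first step of our proof is the triangle inequality of [9], used directly instead of inside a contradiction.

The second step adapts two established ideas. Tracking the distance to a convex hull comes from containment control, where followers are steered into the polytope spanned by leaders [1, 4, 5, 8]. Using compactness in place of a uniform contraction rate is familiar from Edelstein's work on contractive maps [2] and from the theory of paracontractions [3]. We invoke no theorem from these works or from [9].

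## 2 Composite Diffusion for Dec-POMDPs

Consider $n$ agents, a state space $\mathcal S\subseteq\mathbb R^d$ and a true state $s$. Agent $i$ has an action-observation history $\tau_i$. The states *consistent* with this history form the set
$$S_i=\{x\in\mathcal S: p(x\mid\tau_i)>0\}.$$

**Collective observability.** A Dec-POMDP is *collectively observable* (CO) if the joint observation determines the state [7]. As in [9], we use this property in the form
$$S_1\cap\dots\cap S_n=\{s\}. \tag{1}$$
When observations are drawn independently given the state, (1) follows from the definition. Indeed, at a state in every $S_i$ each agent's latest observation is possible, so the joint observation is possible, and that state must be $s$. For correlated observations, we take (1) as the meaning of CO.

**Denoisers and flows.** Write $f_i=f_\theta(\tau_i,\cdot):\mathbb R^d\to\mathbb R^d$ for agent $i$'s denoiser, a continuous map. Let $\phi_i(y)=\lim_{m\to\infty}f_i^m(y)$ be the limit of its iterates from $y$, when this limit exists.

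**Definition 1 [Deviation].** Agent $i$ represents each state $x\in S_i$ by the fixed point $\phi_i(x)$, with *deviation* $D_\phi(\tau_i,x)=\|\phi_i(x)-x\|$. Throughout, $D>0$ is an upper bound on all these deviations. In [9] it is their maximum.

**Definition 2 [Composite run].** A *run* is a sequence $y^{(\ell+1)}=f_{i_\ell}(y^{(\ell)})$, $\ell\ge0$. In [9] the agents $i_\ell$ cycle through a permutation. We allow any sequence of agents.

**Definition 3 [Distance check].** A point $y$ *passes the distance check* if, for every agent $i$, the limit $q_i=\phi_i(y)$ exists and $\|y-q_i\|<2D$.

The algorithm of [9] starts runs from Gaussian noise. It accepts a run at time $L$ if $y^{(L)}$ passes the distance check and the denoiser Jacobians at the last $n$ iterates have spectral radius below one. We call the second condition the *eigenvalue check*.

We use the following notation near the true state:
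$$p_i=\phi_i(s),\qquad H=\operatorname{conv}\{p_1,\dots,p_n\},\qquad B=\{z:\|z-p_i\|<2D\text{ for all }i\}.$$

## 3 Convergence to the Convex Hull

### 3.1 Example

On the real line, take $s=0$, $p_1=-1$, $p_2=1$ and $f_i(y)=(y+p_i)/2$. The alternating run from $5$ is
$$5,\ 2,\ \tfrac32,\ \tfrac14,\ \tfrac58,\ \dots$$
It tends to the two-cycle $\pm\frac13$. Thus the iterates need not converge to a point, and their distance from $s$ need not decrease. Their distances from $H=[-1,1]$ are $4,1,\frac12,0,0,\dots$, and this is the quantity that our proof follows.

### 3.2 Accepted Runs Approach the True State

We make three assumptions.

- **(A1) Separated states.** Distinct states are at least $6D$ apart.
- **(A2) No spurious limits.** Each limit $q_i$ found in the check lies within distance $D$ of some state $x_i\in S_i$, and $q_i=p_i$ if $x_i=s$.
- **(A3) Straight-line denoising.** For each $z\in B$ and each $i$, there is an $\alpha\in[0,1)$, which may depend on $z$ and $i$, such that $f_i(z)=\alpha z+(1-\alpha)p_i$.

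All three come from [9, Appx. A.7]. That proof begins by assuming (A1) with a strict inequality. Its Case 1 assumes (A3) in the form of "transformation equations," applied from an arbitrary point of $B$. Its Case 2 uses (A2) tacitly, when it matches each $q_i$ to a nearby state and appeals to collective observability. Assumption (A2) holds whenever each $q_i$ is the fixed point representing some state in $S_i$.

**Theorem 1 [Convergence of composite diffusion; Theorem 7 of [9]].** *In a CO Dec-POMDP, suppose that an iterate or a limit point $y$ of a run passes the distance check. Under (A1)–(A3),*
$$\operatorname{dist}(y^{(\ell)},H)\to0
\qquad\text{and}\qquad
\limsup_{\ell\to\infty}\|y^{(\ell)}-s\|\le\max_{i}D_\phi(\tau_i,s). \tag{2}$$

The proof is in Appx. A.1. We allow both iterates and limit points because the algorithm in [9] checks the former, while its analysis checks the latter. We need neither the eigenvalue check nor the additional assumption in [9] on Jacobian eigenvalues near the fixed points.

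The proof also avoids two unjustified inferences in the original. The first is that an infinite product of factors below one must vanish. The second is that the run enters $H$ after finitely many steps. This fails, for instance, if all $p_i$ equal $p$ and $f_i(y)=(y+p)/2$. Neither claim is part of the theorem.

### 3.3 Partial Teams and Non-CO Dec-POMDPs

Collective observability serves only to identify the state. Without it, each state that the participating agents cannot exclude still attracts nearby runs.

**Corollary 1.1 [Reaching consistent states].** *In any Dec-POMDP, let $T$ be a nonempty set of agents and let $x\in\bigcap_{i\in T}S_i$. Define $p_i$, $H$ and $B$ using $x$ in place of $s$ and only the agents in $T$, and assume (A3) for these agents. Start $N$ runs of this team from independent $\mathcal N(0,\sigma^2I)$ samples, where $\sigma>0$. With probability tending to one as $N\to\infty$, some run satisfies (2), with $x$ in place of $s$ and the maximum taken over $T$.*

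A state consistent with the team's joint history lies in every $S_i$ with $i\in T$. This statement, proved in Appx. A.2, therefore gives the convergence claims of both corollaries to Theorem 7 in [9].

## 4 Indispensable Hypotheses

The printed statement in [9] mentions only collective observability and the two checks. We now show that these conditions alone do not suffice.

### 4.1 Example

Take $\mathcal S=\{0\}\subset\mathbb R^2$ and
$$f_1(u,v)=(1,\,v/2),\qquad f_2(u,v)=(u/2,\,1).$$
The fixed points $p_1=(1,0)$ and $p_2=(0,1)$ are globally attracting, so (A1) and (A2) hold with $D=1$. Both Jacobians are symmetric, with eigenvalues $0$ and $\frac12$.

From its second step onward, every alternating run switches between $(1,\frac12)$ and $(\frac12,1)$. Each of these points is at distance $\frac12$ from one fixed point and $\sqrt5/2$ from the other, so both checks pass. However, both points lie off the line $u+v=1$, which contains $H$. Their error is $\sqrt5/2$, which exceeds the largest deviation $1$.

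**Finding 1.** Assumption (A3) cannot be replaced by stability of the fixed points, even for affine contractions with symmetric positive semidefinite Jacobians.

### 4.2 Each Hypothesis Is Needed

**Theorem 2 [Necessity].** *For each of (A1)–(A3), there is a two-agent CO Dec-POMDP with smooth denoisers and an alternating run for which the other two assumptions hold, both checks pass at all large times, and both conclusions in (2) fail. Moreover, the constant $6$ in (A1) cannot be lowered.*

The proof is in Appx. A.3.

## 5 Closing Remarks

The guarantee for composite diffusion rests on two elementary facts. A point cannot be closer than $3D$ to two states that are $6D$ apart, and a step toward a point of a convex set reduces any positive distance to that set. The example in Sec. 4.1 shows that Jacobian eigenvalues do not certify that a denoiser takes such steps. Whether trained networks satisfy (A3) is an empirical question that we do not address.

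## References

[1] Y. Cao, W. Ren and M. Egerstedt. Distributed containment control with multiple stationary or dynamic leaders in fixed and switching directed networks. *Automatica* 48 (2012), 1586–1597.

[2] M. Edelstein. On fixed and periodic points under contractive mappings. *Journal of the London Mathematical Society* 37 (1962), 74–79.

[3] L. Elsner, I. Koltracht and M. Neumann. Convergence of sequential and asynchronous nonlinear paracontractions. *Numerische Mathematik* 62 (1992), 305–319.

[4] G. Ferrari-Trecate, M. Egerstedt, A. Buffa and M. Ji. Laplacian sheep: a hybrid, stop-go policy for leader-based containment control. In *Hybrid Systems: Computation and Control*, LNCS 3927 (2006), 212–226.

[5] J. Hu and Y. Hong. Coordination for a group of autonomous mobile agents with multiple leaders. arXiv:0705.0233, 2007.

[6] F. A. Oliehoek and C. Amato. *A Concise Introduction to Decentralized POMDPs*. Springer, 2016.

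[7] D. V. Pynadath and M. Tambe. The communicative multiagent team decision problem: analyzing teamwork theories and models. *Journal of Artificial Intelligence Research* 16 (2002), 389–423.

[8] G. Shi, Y. Hong and K. H. Johansson. Connectivity and set tracking of multi-agent systems guided by multiple moving leaders. arXiv:1112.1335, 2011.

[9] T. Wang, H. Dong, Y. Jiang, D. C. Parkes and M. Tambe. On diffusion models for multi-agent partial observability: shared attractors, error bounds, and composite flow. In *AAMAS 2025*. arXiv:2410.13953.

[10] Z. Xu et al. Beyond local views: global state inference with diffusion models for cooperative multi-agent reinforcement learning. arXiv:2408.09501, 2024.

[11] Y. Yang et al. GlobeDiff: state diffusion process for partial observability in multi-agent systems. arXiv:2602.15776, 2026.

## A Mathematical Derivations

### A.1 Convergence of Composite Diffusion

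**Theorem 1 (restated).** *In a CO Dec-POMDP, if an iterate or a limit point $y$ of a run passes the distance check and (A1)–(A3) hold, then (2) holds.*

*Proof.* **The run enters $B$.** The check and (A2) give $\|y-x_i\|<3D$ for every $i$. The states $x_i$ are therefore less than $6D$ apart, so they coincide by (A1), and they equal $s$ by (1). Hence $q_i=p_i$ for all $i$, and the check says that $y\in B$. Since $B$ is open, some iterate $w=y^{(L)}$ lies in $B$.

**The distance to $H$ vanishes.** Let $Q=\operatorname{conv}(H\cup\{w\})$, and let $V=\operatorname{dist}(\cdot,H)$, a continuous convex function. All $p_i$ are within $D$ of $s$, so $H$ has diameter at most $2D$. Consequently $tw+(1-t)h\in B$ whenever $h\in H$ and $0<t\le1$. Thus (A3) applies on $Q\setminus H$, and letting $t\to0$ extends it to $H$ with $\alpha\in[0,1]$. For every $z\in Q$ and every $i$, convexity now gives
$$f_i(z)\in Q,\qquad V(f_i(z))\le\alpha V(z)+(1-\alpha)V(p_i)=\alpha V(z), \tag{3}$$
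where $\alpha<1$ if $z\notin H$.

From time $L$ onward, the run therefore stays in $Q$ and $V(y^{(\ell)})$ decreases to a limit $\varepsilon$. Suppose $\varepsilon>0$. On the compact set $\{z\in Q:V(z)\ge\varepsilon\}$, the $n$ continuous ratios $V(f_i(z))/V(z)$ are below $1$, hence at most some $\rho<1$. Then $V(y^{(L+m)})\le\rho^mV(w)\to0$, a contradiction. So $V(y^{(\ell)})\to0$.

Finally, $H$ lies in the closed ball about $s$ of radius $\max_i\|p_i-s\|$. Hence
$$\|y^{(\ell)}-s\|\le\max_iD_\phi(\tau_i,s)+V(y^{(\ell)}),$$
which completes the proof of (2). ∎

### A.2 Partial Teams and Non-CO Dec-POMDPs

*Proof of Corollary 1.1.* Once an iterate lies in $B$, the preceding proof uses only continuity, (A3) and the bounds $\|p_i-s\|\le D$. It therefore applies, with $x$ in place of $s$, to every run of the team that starts in $B$. This set contains the open ball of radius $D$ about $x$, so it has Gaussian measure $\mu>0$. The probability that all $N$ samples miss it is $(1-\mu)^N\to0$. ∎

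### A.3 Necessity of the Hypotheses

*Proof of Theorem 2.* Sec. 4.1 treats (A3). The other two examples are on the real line, with $s=0$ and $D=1$.

**Without (A2).** Let $\mathcal S=\{0\}$. Let $f_1=f_2$ be smooth, equal to $1$ on $(-\infty,3]$ and to $10$ on $[9,\infty)$. Then $H=\{1\}$ and $B=(-1,3)$, and (A1) and (A3) hold. The constant run at $10$ passes both checks and violates both conclusions.

**Without (A1).** Fix any $\delta\in(4,6)$ and let $\mathcal S=\{0,\delta\}$. Agent 1 observes the state and agent 2 observes nothing, so $S_1=\{0\}$ and $S_2=\{0,\delta\}$. Put $r=\delta/2-1\in(1,2)$ and choose $a\in(r-1,1)$. Define
$$f_1(y)=1+a(y-1),\qquad
f_2(y)=\begin{cases}-1,& y\le1,\\ (\delta-1)+a\bigl(y-(\delta-1)\bigr),& y\ge\delta-3,\end{cases}$$
with smooth interpolation in between. All three deviations equal $1$. We have $H=[-1,1]$ and $B=(-1,1)$, and (A3) holds.

Let $\eta=r(1-a)/(1+a)$ and $y_\pm=\delta/2\pm\eta$. Each of $y_\pm$ lies within $r+\eta=2r/(1+a)<2$ of both $1$ and $\delta-1$. In particular $y_\pm>\delta-3$, and substitution gives $f_1(y_+)=y_-$ and $f_2(y_-)=y_+$.

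Along this two-cycle, the derivatives equal $a\in(0,1)$ and the individual limits are $q_1=1$ and $q_2=\delta-1$. Both checks therefore pass, and (A2) holds with $x_1=0$ and $x_2=\delta$. But $\eta<r$ gives $y_\pm>1$, so both conclusions fail. Since $\delta$ can be arbitrarily close to $6$, the constant in (A1) is optimal. ∎
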